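\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\agr}{\mathsf{agr}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Diam}{\mathsf{Diam}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Cost of Modeling Diameter Constraints\\ with Edge Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \texttt{G-DCST} of Viana, Camp\^elo, Sau and Silva, each edge of a spanning tree bounds the number of its dependencies that the tree contains. They model degree constraints on an $n$-vertex graph by adding $O(n)$ edges, and ask whether global constraints can be modeled too. We prove that linear cost cannot be achieved for the diameter. For every sufficiently large $d\le n/2$, modeling the spanning trees of $K_n$ of diameter at most $d$ requires $\Omega(n\log d)$ new edges. If $d\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$ and only $O(n)$ vertices are added, it requires $n^{1+\Omega(1)}$ new edges. These bounds are unconditional and hold for arbitrary dependency digraphs. On the positive side, on every graph $O(n\log^2 n)$ new edges suffice, and $O(n\log n)$ suffice when $d\le n^{1/5}$. The optimal cost on $K_n$ is therefore $\Theta(n\log n)$ for $n^{\varepsilon}\le d\le n^{1/5}$. In contrast, a bound on the number of leaves can be modeled with $4n+1$ new edges.
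\end{abstract}

\section{Introduction}

Consider a graph $G$, a digraph $D$ with vertex set $E(G)$, and functions $\ell,u:E(G)\to\mathbb N$. Write $\dep(e)$ for the set of in-neighbors of $e$ in $D$. A spanning tree $T$ of $G$ is \emph{feasible} if
\[
\ell(e)\le |\dep(e)\cap E(T)|\le u(e)\qquad\text{for every } e\in E(T).
\]
The \textsc{Generalized Dependency Constrained Spanning Tree} problem (\texttt{G-DCST}) asks whether a feasible tree exists.

Viana, Camp\^elo, Sau and Silva~\cite{VCSS} proposed this problem as a common model for locally constrained spanning trees. Their reductions add vertices and edges to the input graph so that the feasible trees, restricted to the original edges, are exactly the desired trees. We call such an instance a \emph{model}, and its number of new edges its \emph{cost}. Giving weight zero to the new edges makes a single model work for all edge weights. On an $n$-vertex graph, their models for maximum and minimum degree constraints cost $n$ and $4n$, and have at most $4n$ vertices.

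Question~1 of~\cite{VCSS} asks whether global constraints fit in the framework, the examples being the diameter and the number of leaves. Models of polynomial cost exist, since dependencies can simulate Boolean circuits. In this paper we study whether global constraints can be modeled as cheaply as degree constraints. The two examples turn out to have different answers.

\paragraph{Our contribution.}
Let $\Diam(G,d)$ be the family of spanning trees of $G$ of diameter at most $d$. We prove that there are constants $c>0$ and $d_0$ such that, whenever $d_0\le d\le n/2$:
\begin{enumerate}[(i)]
\item\label{L1} every model of $\Diam(K_n,d)$ costs at least $cn\log d$;
\item\label{L2} every model of $\Diam(K_n,d)$ with $tn$ vertices, where $t\le c\log d$, costs at least $tn\,d^{c/t}$.
\end{enumerate}
No complexity hypothesis is used, and nothing is assumed about $D$. An edge may depend on any number of edges, anywhere in the graph. The bounds even hold when dependencies are counted with real weights.

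On the positive side, for every $n$-vertex graph $G$ we prove the following:
\begin{enumerate}[(a)]
\item\label{U1} a property that a nondeterministic circuit of size $S$ verifies from the list of parents in the tree has a model of cost $O(S+n\log n)$, which gives $O(n\log^2n)$ for $\Diam(G,d)$;
\item\label{U2} if $d\le n^{1/5}$, then $\Diam(G,d)$ has a model of cost $O(n\log n)$;
\item\label{U3} lower and upper bounds on the number of leaves have a model of cost $4n+1$.
\end{enumerate}

By~\ref{L1} and~\ref{U2}, the least cost of a model of $\Diam(K_n,d)$ is $\Theta(n\log n)$ for $n^\varepsilon\le d\le n^{1/5}$, where $\varepsilon>0$ is fixed. Our lower bounds are superlinear in the number of vertices, not in the number of edges of $K_n$. There is an obstacle to going further: by~\ref{U1}, a lower bound of $\omega(n\log n)$ on the cost of any family would be a superlinear lower bound for nondeterministic circuits.

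The main difficulty in~\ref{L1} is that the $\binom n2$ original edges carry constraints at no cost, and the tree itself selects the active ones. We use the fact that each constraint is a sum of interactions between \emph{pairs} of edges. We divide the tree into three parts, and arrange that its diameter depends on an interleaved product of permutations from all three. A matrix entry of this product, in a largest irreducible representation, is then almost uncorrelated with what pairwise interactions can test.

\paragraph{Related work.}
We know of no earlier superlinear lower bound on the cost of models in this framework. The closest results come from two areas.

\paragraph{\it Integer programming formulations:}
Depth labels in the style of Miller, Tucker and Zemlin~\cite{MTZ} are a standard way to impose hop and diameter bounds (see~\cite{AT,GR}), and our upper bounds start from them. Kaibel and Weltge~\cite{KW} bound the size of integer programs without additional variables. Hildebrand, Weismantel and Zenklusen~\cite{HWZ} bound the number of integer variables in compact mixed-integer formulations. In our setting the spanning tree condition is free, and we count only what must be added to it.

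\paragraph{\it Communication complexity:}
Raz and Spieker~\cite{RS} proved a superlinear nondeterministic lower bound for two-party connectivity, a problem recently settled by Zhang~\cite{Zhang}. Two parties are not enough for our argument, since a constraint selected by one party counts edges of the other. We work with three parties, using the method of Babai, Nisan and Szegedy~\cite{BNS}.

Gowers and Viola~\cite{GV}, and Derksen, Lee and Viola~\cite{DLV}, applied that method to interleaved products in quasirandom groups. Their bounds rely on all nontrivial irreducible representations being large, which fails for symmetric groups. Our Lemma~\ref{lem:mix} needs only one large representation. It can be seen as a three-party analogue of an inequality of Derksen and Viola~\cite{DV}. Correlation bounds have also been used to bound covers of the yes-instances of other functions~\cite{BPPNP}.

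\paragraph{Organization.}
Section~\ref{sec:defs} fixes the notation and lists the known facts that we use. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the constructions. Section~\ref{sec:other} treats leaves, hops and capacities, and Section~\ref{sec:concl} lists open questions.

\section{Definitions and notation}\label{sec:defs}

\paragraph{Graphs.}
Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices, $[r]=\{1,\dots,r\}$, and logarithms are binary. A \emph{parent list} of a spanning tree is a map $P:V\to V$ that fixes one vertex, the root, and sends every other vertex to its neighbor on the path to the root.

\paragraph{Models.}
Let $\mathcal F$ be a family of spanning trees of $G$. A \emph{model} of $\mathcal F$ is an instance $(G',D,\ell,u)$ of \texttt{G-DCST} such that $G$ is a subgraph of $G'$ and
\begin{equation}\label{eq:model}
\{E(T')\cap E: T'\text{ is feasible}\}=\{E(T):T\in\mathcal F\}.
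\end{equation}
The edges in $E(G')\setminus E$ are \emph{new}, and the \emph{cost} is their number.

A \emph{relaxed model} also satisfies~\eqref{eq:model}, but has two more liberties. First, $E$ is identified with a subset of $E(G')$ by an arbitrary injection, which need not preserve incidences. Second, the arcs of $D$ have real weights, and the real numbers $\ell(e),u(e)$ bound the total weight of the arcs from $E(T')$ to $e$. In either case, if $G'$ has $n'$ vertices, then every feasible tree has exactly $n'-n$ new edges.

\paragraph{Cylinder products.}
Let $X$ be a finite set. All expectations are over independent uniform choices. A \emph{cylinder product} is a function on $X^3$ of the form $g_1(x,y)g_2(y,z)g_3(x,z)$, where each $g_i$ takes values in $[-1,1]$. For $f:X^3\to\mathbb R$, let $\nu(f)$ be the infimum of $\sum_i|\alpha_i|$ over all ways of writing $f=\sum_i\alpha_i f_i$ with cylinder products $f_i$. Clearly $\nu(f+f')\le\nu(f)+\nu(f')$ and $\nu(ff')\le\nu(f)\nu(f')$.

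We use the following standard consequence of the Cauchy--Schwarz inequality~\cite{BNS,VW}. For every $\psi:X^3\to\mathbb R$ and every cylinder product $g$,
\begin{equation}\label{eq:bns}
|\Ex[\psi g]|^8\le \Ex_{x^0,x^1,y^0,y^1,z^0,z^1}\prod_{a\in\{0,1\}^3}\psi(x^{a_1},y^{a_2},z^{a_3}).
\end{equation}

\paragraph{Representations.}
We refer to~\cite{Serre} for background. Let $\Gamma=(S_w)^r$ be a power of the symmetric group, with permutations composed from left to right. The number $k$ of its complex irreducible representations is at most $2^{rw}$, since those of $S_w$ correspond to the partitions of $w$. Their squared dimensions sum to $|\Gamma|$. Each of them can be realized by real orthogonal matrices.

Let $U,U'$ be irreducible. By Schur's lemma, $U\otimes U'$ has a nonzero $\Gamma$-invariant vector only if $U\cong U'$. In that case, in orthonormal bases where $\Gamma$ acts by the same real matrices, the invariant vectors are the multiples of $\sum_j e_j\otimes e_j$.

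\paragraph{Circuits and codes.}
Circuits have fan-in two, and their size includes the inputs. The codes of Spielman~\cite{Spielman}, with the distance amplification of Alon et al.~\cite{ABNNR}, give the following. There is a constant $Q$ such that, for every $b$, some map $\{0,1\}^b\to[Q]^{L_0}$ with $L_0=O(b)$ has a circuit of size $O(b)$ and sends distinct inputs to words that agree in at most $L_0/32$ positions.

Name the vertices of $G$ by $b=\lceil\log n\rceil$ bits, and let $L$ be the power of two with $32L_0\le L<64L_0$. Repeat each word $\lfloor L/L_0\rfloor$ times and pad it with a fixed symbol. We obtain a map $\enc:V\to[Q]^L$ with a circuit of size $O(\log n)$. If $\agr(v,v')$ is the number of positions where $\enc(v)$ and $\enc(v')$ agree, then
\begin{equation}\label{eq:code}
\agr(v,v)=L,\qquad 0\le \agr(v,v')\le L/16\quad\text{for }v\ne v'.
\end{equation}
These codes are needed only in Section~\ref{sec:upper}.

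\section{Lower bounds}\label{sec:lower}

We first show that feasibility is a combination of cylinder products of small total weight. We then exhibit a function that has very small correlation with cylinder products. Finally, we connect the two through the diameter.

\subsection{Decomposing the dependency constraints}

Let $A,B$ be disjoint finite sets. An \emph{equality set} is a set of the form $\{(a,b)\in A\times B:F(a)=F(b)\}$, where $F:A\cup B\to\mathbb Z$. The next lemma is the usual divide-and-conquer argument for dominance~\cite{Bentley,ILPS}, in the form that we need.

\begin{lemma}\label{lem:dom}
Let $\kappa,\lambda\ge0$ be integers, let $|A|+|B|\le2^\lambda$, and let $p:A\cup B\to\mathbb R^\kappa$. The set of pairs $(a,b)\in A\times B$ with $p(a)\le p(b)$ in every coordinate is a disjoint union of $\binom{\kappa+\lambda}{\kappa}$ equality sets, some possibly empty.
\end{lemma}

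\begin{proof}
We use induction on $\kappa+\lambda$. If $\kappa=0$ or $\lambda=0$, a constant $F$ suffices. Otherwise, sort $A\cup B$ by the last coordinate of $p$, putting elements of $A$ first in case of ties. Split the list into a lower and an upper part, each of size at most $2^{\lambda-1}$.

If $a$ is upper and $b$ is lower, the last inequality fails. If $a$ is lower and $b$ is upper, it holds. By induction, the valid pairs of this second kind form $\binom{\kappa-1+\lambda}{\kappa-1}$ equality sets; we give distinct unused labels to the elements not involved.

Within each part, the valid pairs form $\binom{\kappa+\lambda-1}{\kappa}$ equality sets. After making the labels of the two parts disjoint, we can merge the $j$-th set of one part with the $j$-th set of the other. Pascal's identity completes the proof.
\end{proof}

\begin{lemma}\label{lem:norm}
Consider a relaxed model whose graph $G'$ has $n'$ vertices, and a set $X$ with $2|X|\le2^\lambda$, where $\lambda$ is an integer. Suppose that $E_1(x),E_2(y),E_3(z)\subseteq E(G')$ are pairwise disjoint and have $n'-1$ edges in total, for all $x,y,z\in X$. Let $f(x,y,z)$ be $1$ if their union is a feasible tree, and $0$ otherwise. Then
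\[
\nu(f)\le 9^{n'}\binom{2n'+\lambda}{2n'}^3 .
\]
\end{lemma}

\begin{proof}
Write $f=f_0f_1f_2f_3$. Here $f_0$ indicates that the union is a spanning tree of $G'$, and for $i\in[3]$, $f_i$ indicates that the bounds of all edges in $E_i$ are respected.

For $f_0$ we use determinants, as in~\cite{BCKN}. Take an oriented incidence matrix of $G'$ and delete one row. Let $\Delta(x,y,z)$ be the determinant of its columns in $E_1(x),E_2(y),E_3(z)$, in this order. The matrix is totally unimodular, and $f_0=\Delta^2$. The Laplace expansion along the three groups of columns has at most $3^{n'}$ terms, indexed by partitions of the rows. Up to a fixed sign, each term is a product of three minors. Each minor lies in $\{0,\pm1\}$ and depends on only one of $x,y,z$. Hence $\nu(\Delta)\le3^{n'}$ and $\nu(f_0)\le9^{n'}$.

For $f_1$, fix $x$. An edge $e\in E_1(x)$ imposes a condition $\ell(e)\le\alpha+\beta(y)+\gamma(z)\le u(e)$, where the three terms are the weights of the arcs to $e$ from the three sets. This amounts to two inequalities, each with a function of $y$ on the left and a function of $z$ on the right. There are at most $2n'$ inequalities in all. Apply Lemma~\ref{lem:dom} to two copies of $X$, separately for each $x$. It expresses $f_1$ as a sum of $\binom{2n'+\lambda}{2n'}$ indicators of equations $F(x,y)=F'(x,z)$.

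Each such indicator equals $\Ex_\epsilon[\epsilon(F(x,y))\,\epsilon(F'(x,z))]$, where $\epsilon$ assigns independent random signs to the labels. It is thus an average of cylinder products, and $\nu(f_1)\le\binom{2n'+\lambda}{2n'}$. The same argument applies to $f_2$ and $f_3$.
\end{proof}

\subsection{Interleaved products of permutations}

Let $\Gamma=(S_w)^r$ and $k$ be as in Section~\ref{sec:defs}, and let $X=\Gamma^w$. For $x,y,z\in X$, define
\[
\pi(x,y,z)=x_1y_1z_1\,x_2y_2z_2\cdots x_wy_wz_w\in\Gamma .
\]

\begin{lemma}\label{lem:mix}
If $f:X^3\to\{0,1\}$ vanishes whenever $\pi(x,y,z)$ is not the identity, then
\[
\Ex[f]\le \nu(f)\,\bigl(k^2/|\Gamma|\bigr)^{w/16}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be an irreducible representation of the largest dimension $\delta$, given by real orthogonal matrices acting on $\mathbb C^\delta$. Then $\delta^2\ge|\Gamma|/k$. Let $\psi(x,y,z)$ be the $(1,1)$ entry of $\rho(\pi(x,y,z))$. Since $\psi=1$ on the support of $f$, we have $\Ex[f]=\Ex[\psi f]$. It is therefore enough to bound the right-hand side of~\eqref{eq:bns} by $(k^2/|\Gamma|)^{w/2}$.

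Index the factors of $(\mathbb C^\delta)^{\otimes8}$ by $a\in\{0,1\}^3$. For $j\in[3]$, put
\[
R_j(g^0,g^1)=\bigotimes_{a}\rho(g^{a_j}),\qquad P_j=\Ex_{g^0,g^1\in\Gamma}\,R_j(g^0,g^1).
\]
Each $R_j$ is a unitary representation of $\Gamma\times\Gamma$, and $P_j$ is the orthogonal projection onto its invariant vectors. By independence, the right-hand side of~\eqref{eq:bns} is a diagonal entry of $(P_1P_2P_3)^w$. So it suffices to prove that, in operator norm,
\begin{equation}\label{eq:angle}
\|P_1P_2P_3\|^2\le k/\delta^2 .
\end{equation}

Pair the factors that differ only in $a_3$. The space becomes $W_{00}\otimes W_{01}\otimes W_{10}\otimes W_{11}$, where each $W_{a_1a_2}$ is a copy of $W=\mathbb C^\delta\otimes\mathbb C^\delta$. Decompose $W$ orthogonally as $\bigoplus_iU_i$, with each $U_i$ irreducible under $g\mapsto\rho(g)\otimes\rho(g)$. Let $q_i=\dim U_i$, and let $\Pi_i$ project the factor $W_{00}$ onto $U_i$ while acting as the identity on the other three.

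\smallskip\noindent\emph{The product $P_1P_2$.}
Both projections preserve every summand $U_i\otimes U_{i'}\otimes U_{i''}\otimes U_{i'''}$. On such a summand, $P_1$ vanishes unless $U_i\cong U_{i'}$ and $U_{i''}\cong U_{i'''}$. Likewise, $P_2$ vanishes unless $U_i\cong U_{i''}$ and $U_{i'}\cong U_{i'''}$. If all four spaces are isomorphic, then $P_1$ and $P_2$ project onto the unit vectors
\[
\frac1{q_i}\sum_{j,l}e_j\otimes e_j\otimes e_l\otimes e_l
\qquad\text{and}\qquad
\frac1{q_i}\sum_{j,l}e_j\otimes e_l\otimes e_j\otimes e_l ,
\]
whose inner product is $1/q_i$. In all cases $P_1P_2$ has norm at most $1/q_i$ on the summand. Hence every vector $\xi$ satisfies
\[
\|P_1P_2\xi\|^2\le\sum_i q_i^{-2}\,\|\Pi_i\xi\|^2 .
\]

\smallskip\noindent\emph{The image of $P_3$.}
Let $\xi$ be a unit vector in this image. As $\xi$ is invariant under $R_3$,
\[
\|\Pi_i\xi\|^2=\bigl\langle\xi,\ \Ex[R_3(g^0,g^1)^{-1}\,\Pi_i\,R_3(g^0,g^1)]\,\xi\bigr\rangle .
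\]
The averaged operator acts only on $W_{00}$. There it has trace $q_i$ and commutes with all $\rho(g^0)\otimes\rho(g^1)$. These matrices form an irreducible representation of $\Gamma\times\Gamma$, so by Schur's lemma the operator is the scalar $q_i/\delta^2$. It follows that
\[
\|P_1P_2\xi\|^2\le\delta^{-2}\sum_i 1/q_i .
\]

Finally, all characters of $\Gamma$ are real. So the multiplicity of an irreducible $\tau$ in $\rho\otimes\rho$ equals the multiplicity of $\rho$ in $\rho\otimes\tau$, which is at most $\dim\tau$. Each of the $k$ isomorphism classes thus contributes at most $1$ to $\sum_i1/q_i$. This proves~\eqref{eq:angle}.
\end{proof}

\subsection{Constraints on the diameter}

We can now prove results~\ref{L1} and~\ref{L2}. We make no attempt to optimize the constants.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $d_0$ such that, for $d_0\le d\le n/2$, every relaxed model of $\Diam(K_n,d)$ has cost at least $cn\log d$. Furthermore, if it has $tn$ vertices with $t\le c\log d$, then its cost is at least $tn\,d^{c/t}$.
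\end{theorem}

\begin{proof}
Put $w=\lfloor\sqrt d/4\rfloor$ and $r=\lfloor n/(8w^2)\rfloor$. For large $d$ we have
\begin{equation}\label{eq:par}
n/16\le rw^2\le n/8,\qquad \tfrac14\log d\le\log w\le\log d .
\end{equation}
The group $\Gamma=(S_w)^r$ acts on $[r]\times[w]$, its $j$-th factor permuting $\{j\}\times[w]$. Given $x,y,z\in X=\Gamma^w$, we build a spanning tree $T(x,y,z)$ of $K_n$ as follows. Only the last item depends on $x,y,z$.
\begin{itemize}
\item Take a vertex $o$ and disjoint layers $V_0,\dots,V_{3w}$, each a copy of $[r]\times[w]$.
\item Join $o$ to each $(j,i)\in V_0$ by a path of length $i$. Hang a path of length $w-i$ from each $(j,i)\in V_{3w}$. Hang a path of length $d-4w$, the \emph{handle}, from $o$. The other vertices of these paths are distinct and lie outside the layers.
\item Make all remaining vertices leaves adjacent to $o$.
\item Join consecutive layers by the perfect matchings given by $x_1,y_1,z_1,\dots,x_w,y_w,z_w$, in this order.
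\end{itemize}
The first two items use $1+4rw^2+d-4w\le n$ vertices.

Besides the handle and the extra leaves, the tree consists of $rw$ paths starting at $o$, which we call \emph{legs}. If $\pi=\pi(x,y,z)$ sends $(j,i)$ to $(j,i')$, then the leg through $(j,i)\in V_0$ has length
\[
i+3w+(w-i')=4w+i-i' .
\]
If $\pi$ is the identity, all legs have length $4w\le d-4w$, and the diameter is $d$. Otherwise $i'<i$ for some leg, and this leg together with the handle is longer than $d$. Thus $T(x,y,z)\in\Diam(K_n,d)$ if and only if $\pi$ is the identity.

Consider a relaxed model of cost $s$ with $n'=tn$ vertices. For each set $Y$ of $n'-n$ new edges, let $f_Y(x,y,z)$ indicate that $E(T(x,y,z))\cup Y$ is a feasible tree. By~\eqref{eq:model}, the supports of the functions $f_Y$ cover exactly the triples for which $\pi$ is the identity. These triples have density $1/|\Gamma|$, so Lemma~\ref{lem:mix} gives
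\[
1/|\Gamma|\le\sum_Y\Ex[f_Y]\le\bigl(k^2/|\Gamma|\bigr)^{w/16}\sum_Y\nu(f_Y).
\]
We have $\log k\le rw$ and $\log|\Gamma|\ge rw(\log w-2)$. Using~\eqref{eq:par}, for large $d$ we obtain
\begin{equation}\label{eq:big}
\log\sum_Y\nu(f_Y)\ge\Bigl(\frac w{16}-1\Bigr)rw(\log w-2)-\frac{rw^2}8
\ge\frac{rw^2\log w}{32}\ge\frac{n\log d}{2048}.
\end{equation}

Next we bound the same sum from above. Let $E_2(y)$ and $E_3(z)$ consist of the matchings given by $y$ and by $z$. Let $E_1(x)$ consist of $Y$ and all other edges of $T(x,y,z)$. Put $\mu=(\log d)/t$. Lemma~\ref{lem:norm} applies with
\[
\lambda=\lceil\log(2|X|)\rceil\le2+rw^2\log w\le n\log d=\mu n'.
\]
Since $\binom ab\le(\mathrm ea/b)^b$, it gives $\nu(f_Y)\le9^{n'}(\mathrm e(1+\mu))^{6n'}$. The number of sets $Y$ is $\binom s{n'-n}\le\binom{s+n'}{n'}\le(\mathrm e(1+s/n'))^{n'}$. Comparing with~\eqref{eq:big} and taking $n'$-th roots, we get
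\[
9\mathrm e^7(1+\mu)^6\,(1+s/n')\ge2^{\mu/2048}.
\]

Consequently, there is an absolute constant $\mu_0$ such that $\mu\ge\mu_0$ implies
\[
s\ge n'\,2^{\mu/4096}=tn\,d^{1/(4096t)},
\]
and hence also $s\ge n'\mu/4096=(n\log d)/4096$. If $\mu<\mu_0$, then
\[
s\ge n'-n\ge n\Bigl(\frac{\log d}{\mu_0}-1\Bigr)\ge\frac{n\log d}{2\mu_0}
\]
for large $d$. Both claims follow with $c=\min\{1/4096,\,1/(2\mu_0)\}$.
\end{proof}

\section{Positive results}\label{sec:upper}

All models in this section are ordinary instances of \texttt{G-DCST}, without weights on the arcs. We cannot afford a gadget for each edge of $G$, so each original edge must do its work with the single constraint that it carries.

\subsection{Constraints given by circuits}

Consider Boolean variables $z_1,\dots,z_N$. A \emph{condition} is a satisfiable statement $\alpha\le\sum_ja_jz_j\le\beta$ with integer data and $|a_j|\le3$. A \emph{program of size $N$} has one condition $C_e$ for each $e\in E$, and at most $N$ further conditions. Each further condition is either always required, or is \emph{triggered} by a variable and required only when that variable is $1$. The program \emph{accepts} a spanning tree $T$ if some assignment satisfies the required further conditions and all $C_e$ with $e\in E(T)$. Clauses are conditions, so a circuit of size $S$ can be included in a program by increasing its size by $O(S)$.

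\begin{lemma}\label{lem:prog}
The family of trees accepted by a program of size $N$ has a model of cost $O(N)$.
\end{lemma}

\begin{proof}
All gadgets are attached at one vertex $o\in V$, so spanning trees of $G'$ restrict to spanning trees of $G$. Unless stated otherwise, an edge has no dependencies and bounds $\ell=u=0$.
\begin{itemize}
\item A \emph{switch} consists of a new triangle $opp'$ and a new pendant edge with dependency $pp'$ and $\ell=u=1$. A feasible tree contains $pp'$, and so it contains exactly one of the \emph{true edge} $op$ and the \emph{false edge} $op'$.
\item For each variable, create three switches, and one more for each condition that it triggers. Tie each of these switches, other than the first, to the first by a new pendant edge. This edge depends on the true edge of one and the false edge of the other, with $\ell=u=1$. All switches of a variable now have the same value.
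\item Give each condition an \emph{owner}. The owner of $C_e$ is $e$. A triggered condition is owned by the true edge of the switch created for it. Any other condition is owned by a new pendant edge.
\item The owner depends on the true edges of the first $a_j$ switches of $z_j$ when $a_j>0$, and on the false edges of the first $|a_j|$ switches when $a_j<0$. The number of its dependencies in the tree is $\sum_ja_jz_j$ plus a constant. Choose its bounds to express the condition.
\end{itemize}
A condition is enforced exactly when its owner is in the tree, which proves~\eqref{eq:model}. We have used at most $4N$ switches and $O(N)$ pendant edges.
\end{proof}

The following observation will be used twice.

\begin{lemma}\label{lem:parent}
Let $T$ be a spanning tree and let $P:V\to V$ have a fixed point. If every edge $vv'$ of $T$ satisfies $P(v)=v'$ or $P(v')=v$, then $P$ is a parent list of $T$.
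\end{lemma}

\begin{proof}
At most $n-1$ vertices are not fixed, and each accounts for at most one of the $n-1$ edges. So $P$ orients $T$ with one sink and all other out-degrees equal to one. Following the arcs from any vertex leads to that sink.
\end{proof}

\begin{theorem}\label{thm:circuit}
Consider a circuit of size $S$ whose inputs are a map $P:V\to V$, written in binary, and some guess bits. Let $\mathcal F$ consist of the spanning trees of $G$ for which the circuit accepts some parent list with some guess. Then $\mathcal F$ has a model of cost $O(S+n\log n)$.
\end{theorem}

\begin{proof}
We build a program that requires the circuit to accept. With $O(n\log n)$ more gates, it checks that the values of $P$ are vertex names and that $P$ has a fixed point. It also computes the indicator of $\enc(P(v))_j=q$ for all $v\in V$, $j\in[L]$ and $q\in[Q]$.

For a fixed vertex $v'$, the number $\agr(P(v),v')$ is a sum of $L$ of these indicators. Let $C_{vv'}$ be
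\[
L\le\agr(P(v),v')+\agr(P(v'),v)\le2L .
\]
By~\eqref{eq:code}, this holds exactly when $P(v)=v'$ or $P(v')=v$. The theorem follows from Lemmas~\ref{lem:parent} and~\ref{lem:prog}.
\end{proof}

To apply this to the diameter, we use depth labels. We may assume $1\le d\le n$. Put $R=\lfloor d/2\rfloor+1$.

\begin{lemma}\label{lem:labels}
A spanning tree has diameter at most $d$ if and only if it has a parent list $P$ and labels $h:V\to[R]$ such that $h(P(v))=h(v)-1$ for every non-root vertex $v$, with one possible exception when $d$ is odd. The exceptional vertex must satisfy $h(v)=h(P(v))=1$.
\end{lemma}

\begin{proof}
If the diameter is at most $2(R-1)$, root the tree at a center and let $h$ be the depth plus one. If it equals $2R-1=d$, root the tree at one end of its central edge. Make the other end exceptional, and let $h$ be one plus the distance to the nearer end.

Conversely, without an exception all depths are at most $R-1$. If $v$ is exceptional, then $P(v)$ has label $1$ and so is the root. Every vertex is then within distance $R-1$ of an end of the edge $vP(v)$, and the diameter is at most $2R-1=d$.
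\end{proof}

The next corollary completes result~\ref{U1}.

\begin{corollary}\label{cor:all}
For every $d$, the family $\Diam(G,d)$ has a model of cost $O(n\log^2n)$.
\end{corollary}

\begin{proof}
The circuit guesses $h:V\to[R]$ and, if $d$ is odd, at most one exceptional vertex, with label $1$. For each $v$ it forms the records $(v,h(v))$ and $(P(v),h'(v))$. Here $h'(v)=h(v)$ if $v$ is the root or is exceptional, and $h'(v)=h(v)-1$ otherwise. It sorts the $2n$ records, and checks that consecutive records with equal first entries have equal second entries. This verifies the conditions of Lemma~\ref{lem:labels}. There are sorting networks with $O(n\log n)$ comparators~\cite{AKS}, and each comparator takes $O(\log n)$ gates. Now apply Theorem~\ref{thm:circuit}.
\end{proof}

\subsection{An optimal model for the diameter}

To avoid sorting, we let each edge compare the labels of its ends. An edge can only count its dependencies, so it cannot read labels in binary, while unary labels cost $d$ variables each. The next lemma lets many integers share the same variables. Its proof combines a Hadamard recursion, similar to those used in coin weighing~\cite{CM}, with the use of an uncertainty principle to obtain bounded coefficients~\cite{LV}.

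\begin{lemma}\label{lem:bank}
Let $B\ge4$ be a power of $4$. There is a matrix $M$ with entries in $\{0,\pm1\}$, with $B$ rows and $O(B\log B)$ columns, such that every $y\in\mathbb Z^B$ with $\|y\|_\infty\le B^{1/4}$ equals $Mz$ for some $0/1$ vector $z$.
\end{lemma}

\begin{proof}
Let $\kappa=\log B$, $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $H=H_2^{\otimes\kappa}$. The matrix $H$ is symmetric and $H^2=BI$. Write $H=A_1\cdots A_\kappa$, where $A_i$ acts as $H_2$ on the $i$-th tensor factor. Every product $A_1\cdots A_i$ has entries in $\{0,\pm1\}$, and $A_i^{-1}=A_i/2$ does not increase the maximum norm.

First consider an integer vector $y_0$ with $\|H^{-1}y_0\|_\infty\le2$. For $i\in[\kappa]$, let $\epsilon_i\in\{0,1\}^B$ be $y_{i-1}$ modulo $2$, and let $y_i=A_i^{-1}(y_{i-1}-\epsilon_i)$. The vectors $y_i$ are integral, and
\[
y_0=\sum_{i=1}^{\kappa}A_1\cdots A_{i-1}\epsilon_i+Hy_\kappa,
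\qquad
\|y_\kappa\|_\infty\le\|H^{-1}y_0\|_\infty+\kappa\le\kappa+2 .
\]
Form $M_0$ by placing side by side the matrices $A_1\cdots A_{i-1}$ for $i\in[\kappa]$, and $\kappa+2$ copies of each of $H$ and $-H$. Then $y_0=M_0z$ for a $0/1$ vector $z$.

Now let $\Lambda=\operatorname{diag}(1,1,1,-1)^{\otimes\kappa/2}$. All entries of $H\Lambda H$ are $\pm\sqrt B$. Indeed, for $B=4$ this matrix is $4I-2gg^{\top}$, where $g$ is the last column of $H$, and the general case is a tensor power. Thus every $\xi\in\mathbb R^B$ satisfies
\[
B\|\xi\|_1^2\le B^2\|\xi\|_2^2=(H\Lambda\xi)^{\top}(H\Lambda H)(H\xi)\le\sqrt B\,\|H\Lambda\xi\|_1\|H\xi\|_1 .
\]
It follows that
\[
\|H\xi\|_1+\|H\Lambda\xi\|_1\ge B^{1/4}\|\xi\|_1 .
\]
The left side is the support function of the convex set $\{Ha+\Lambda Hb:a,b\in[-1,1]^B\}$. The right side is the support function of the cube $[-B^{1/4},B^{1/4}]^B$. So the set contains the cube.

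Given $y$ as in the statement, write $y=Ha+\Lambda Hb$ with $a,b\in[-1,1]^B$. Let $y'$ be $Ha$ rounded down in each coordinate, and let $y''=\Lambda(y-y')$. These integer vectors are within maximum-norm distance $1$ of $Ha$ and $Hb$, respectively. Hence both are covered by the first case. Since $y=y'+\Lambda y''$, we can take $M=(M_0\ \ \Lambda M_0)$.
\end{proof}

We now obtain result~\ref{U2}.

\begin{theorem}\label{thm:upper}
If $d\le n^{1/5}$, then $\Diam(G,d)$ has a model of cost $O(n\log n)$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:all} we may assume that $n$ is large. We construct a program of size $O(n\log n)$. It stores the label $h(v)$ in the signed form $\phi(v)=(-1)^{h(v)}h(v)$.
\begin{itemize}
\item Arrange the vertices in an array with $L$ rows and $\lceil n/L\rceil$ columns, filling the empty places with dummies. Each place $v$ has four integers $\eta(v),\phi(v),\phi'(v),\Phi(v)$. Let $B$ be the least power of $4$ with $B\ge4\lceil n/L\rceil$. The integers of a row are distinct coordinates of $Mz$, where $M$ comes from Lemma~\ref{lem:bank} and each row has its own Boolean vector $z$. This uses $O(LB\log B)=O(n\log n)$ variables. For large $n$ we have $LR\le B^{1/4}$, so the integers can take any values in $[-LR,LR]$ simultaneously.

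\item Let $H_L=H_2^{\otimes\log L}$. In each column, impose the $2L$ equations $\phi'=H_L\phi$ and $\Phi=H_L\phi'$. They force $\Phi(v)=L\phi(v)$.

\item Store a map $P:V\to V$ in binary and check that it has a fixed point. For each vertex $v$, store a number $\sigma(v)\in\{1,-1,-2\}$ by three indicators $b_{v,1},b_{v,-1},b_{v,-2}$ with sum $1$. Require $\sum_vb_{v,-2}\le d\bmod2$.

\item For each vertex $v$, require $\phi(v)=2\eta(v)-1+b_{v,1}$. Let $b_{v,1}$ trigger $1\le\phi(v)\le R$, let $b_{v,-1}$ trigger $-R\le\phi(v)\le-1$, and let $b_{v,-2}$ trigger $\phi(v)=-1$.

\item With $O(n\log n)$ gates, compute all indicators of the events ``$\sigma(v)=i$ and $\enc(P(v))_j=q$''. For fixed $v'$, the product $\sigma(v)\agr(P(v),v')$ is a linear form in these indicators, with coefficients of absolute value at most $2$. Let $C_{vv'}$ be
\[
\bigl|\Phi(v)+\Phi(v')-\sigma(v)\agr(P(v),v')-\sigma(v')\agr(P(v'),v)\bigr|\le L/4 .
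\]
\end{itemize}
In each condition, the absolute coefficients of the integers from any one row sum to at most $3$. So all Boolean variables have coefficients in $[-3,3]$, and we have a program of the claimed size.

By~\eqref{eq:code}, replacing $\agr(P(v),v')$ by $L\cdot\mathbf 1[P(v)=v']$, and likewise for the other term, changes the expression in $C_{vv'}$ by at most $L/4$. The result is a multiple of $L$. Hence, given the other conditions, $C_{vv'}$ is equivalent to
\begin{equation}\label{eq:edge}
\phi(v)+\phi(v')=\sigma(v)\mathbf 1[P(v)=v']+\sigma(v')\mathbf 1[P(v')=v].
\end{equation}

Suppose first that $T$ has diameter at most $d$, and take $P,h$ from Lemma~\ref{lem:labels}. Set $\phi(v)=(-1)^{h(v)}h(v)$, with $\phi=0$ on the dummies. Set $\sigma(v)=(-1)^{h(v)}$, except that the exceptional vertex gets $-2$. The equations determine $\eta,\phi',\Phi$ wherever they occur, with values in $[-LR,LR]$. Equation~\eqref{eq:edge} holds on every edge of $T$, so $T$ is accepted.

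Conversely, suppose that $T$ is accepted, and put $h=|\phi|$ on $V$. Each $\phi(v)$ is either positive and even or negative and odd. Thus $h(v)\in[R]$ and $\phi(v)=(-1)^{h(v)}h(v)$, and the left side of~\eqref{eq:edge} is never zero. Every edge $vv'$ of $T$ therefore has $P(v)=v'$ or $P(v')=v$, and $P$ is a parent list by Lemma~\ref{lem:parent}.

For a non-root vertex $v$, equation~\eqref{eq:edge} now reads $\phi(P(v))=\sigma(v)-\phi(v)$. If $\sigma(v)=\pm1$, it gives $h(P(v))=h(v)-1$. If $\sigma(v)=-2$, it gives $h(P(v))=h(v)=1$. The latter happens at most once, and only for odd $d$. By Lemma~\ref{lem:labels}, $T$ has diameter at most $d$. Lemma~\ref{lem:prog} finishes the proof.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper}, we obtain the optimal cost.

\begin{corollary}
Fix $\varepsilon>0$. For $n^\varepsilon\le d\le n^{1/5}$, the minimum cost of a model of $\Diam(K_n,d)$ is $\Theta(n\log n)$.
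\end{corollary}

The hypothesis $d\le n^{1/5}$ was used only to store the integers. In a relaxed model, the arc weights allow arbitrary coefficients, so the integers can be written in binary. The same construction then costs $O(n\log n)$ for every $d$. For relaxed models, the first bound of Theorem~\ref{thm:lower} is thus tight on the whole range $n^\varepsilon\le d\le n/2$.

\section{Modeling other global constraints}\label{sec:other}

\subsection{Leaf constrained spanning trees}

Result~\ref{U3} needs just one edge beyond the minimum degree gadget of~\cite[Section~5.3]{VCSS}.

\begin{theorem}
For integers $0\le a\le b\le n$, the family of spanning trees of $G$ with at least $a$ and at most $b$ leaves has a model of cost $4n+1$.
\end{theorem}

\begin{proof}
Attach a new cycle $(v,v_1,v_3,v_2)$ at each $v\in V$. Let $v_1v_3$ and $v_2v_3$ depend on each other, with $\ell=u=1$. A feasible tree contains both, and hence exactly one of $vv_1$ and $vv_2$. Let these two edges depend on the edges of $G$ at $v$, with bounds $[2,n]$ and $[1,1]$, respectively. Every spanning tree of $G$ extends uniquely through these gadgets, and it uses $vv_2$ exactly when $v$ is one of its leaves. Add one pendant edge that depends on all edges $vv_2$, with bounds $[a,b]$.
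\end{proof}

\subsection{Hop constrained and capacitated spanning trees}

Fix a root in $K_n$. A spanning tree has \emph{hop bound $d$} if every vertex is within distance $d$ of the root. It has \emph{capacity $d$} if every component left after deleting the root has at most $d$ vertices.

\begin{theorem}
For suitable constants $c>0$ and $d_0$, both conclusions of Theorem~\ref{thm:lower} hold for the spanning trees of $K_n$ with hop bound $d$, when $d_0\le d\le n/2$, and for those with capacity $d$, when $d_0\le d\le\sqrt n$.
\end{theorem}

\begin{proof}
After constructing $T(x,y,z)$, the proof of Theorem~\ref{thm:lower} uses only~\eqref{eq:par} and the fact that this tree is in the family exactly when $\pi$ is the identity.

For the hop bound, take the same trees and place the root at the far end of the handle. The largest distance from the root is $d-4w$ plus the length of a longest leg. It is at most $d$ exactly when $\pi$ is the identity.

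For the capacity, take $w=\lfloor d/4\rfloor$ and $r=\lfloor n/(8w^2)\rfloor$, which satisfy~\eqref{eq:par}. Place the root at $o$, omit the handle, and lengthen each path hanging from $V_{3w}$ by $d-4w$. The root and the legs use $1+rwd\le n$ vertices. A leg now has $d+i-i'$ vertices besides the root, so again the bound is respected exactly when $\pi$ is the identity.
\end{proof}

\section{Conclusion}\label{sec:concl}

Both global constraints raised in Question~1 of~\cite{VCSS} can be modeled with edge dependencies. The number of leaves, like the degrees, has linear cost. The diameter costs $\Theta(n\log n)$ on $K_n$ for $n^\varepsilon\le d\le n^{1/5}$.

Outside this range our bounds for ordinary models do not match. For small $d$, our construction still spends $\Theta(\log n)$ variables per vertex to name its parent.

\begin{question}
Does $\Diam(K_n,d)$ have a model of cost $O(n)$ for every fixed $d$?
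\end{question}

For $n^{1/5}<d\le n/2$, the cost lies between $\Omega(n\log n)$ and $O(n\log^2n)$. By Theorem~\ref{thm:circuit}, raising the order of the lower bound would give a superlinear circuit lower bound.

\begin{question}
Does Theorem~\ref{thm:upper} hold for every $d$?
\end{question}

Finally, we have no construction matching the second part of Theorem~\ref{thm:lower}.

\begin{question}
For $d=\lfloor n^{1/5}\rfloor$ and large constant $t$, is there a model of $\Diam(K_n,d)$ with $tn$ vertices and cost $n^{1+O(1/t)}$?
\end{question}

\end{document}
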